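# The Exact Cost of Changing the Bound on Counterexamples in Iterative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber showed that an iterative learner can gain from a teacher who withholds all counterexamples larger than the largest datum $m$ seen so far. We determine the extent of this effect among teachers who withhold the counterexamples larger than $f(m)$, where $f$ is recursive, nondecreasing and unbounded. Conjectures are arbitrary grammars. For any two such bounds $f,h$ we define a combinatorial parameter $c\in\{1,2,\ldots,\infty\}$. Every class iteratively learnable with bound $f$ is learnable with bound $h$ by $k$ iterative learners, at least $r$ of which succeed on each text, if and only if $k\ge 2r-\lfloor r/c\rfloor$. The lower bound is witnessed by indexed families and holds for non-recursive learners. For replacing the bound $m-v$, $v\ge1$, by the usual bound $m$, the best success ratio is exactly $v/(2v-1)$. With the bound $m+1$, a single learner suffices to replace any smaller bound.

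## 1 Introduction

In Gold's model of learning in the limit [Gol67], a learner reads a listing of a language and must converge to a grammar for it. Wiehagen [Wie76] introduced *iterative* learners, which remember only what is stored in their current conjecture. Angluin [Ang88] studied teachers who answer subset queries with counterexamples. Jain and Kinber combined such teachers with Gold's model, both for learners with full memory [JK08] and for iterative learners [JK07].

Two criteria from [JK07] are relevant here. In **NCIt**, any conjecture that is not a subset of the target receives a counterexample. In **BNCIt**, a counterexample is given only if there is one not exceeding the largest datum seen. Theorem 15 of [JK07] shows that $\mathbf{BNCIt}\not\subseteq\mathbf{NCIt}$: the silence of the bounded teacher carries information about forgotten data. That separation depends on computability, since **NCIt** contains every indexed family, and a non-recursive **NCIt**-learner can learn all r.e. languages [JK07, Theorems 31 and 33].

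Later, Jain and Kinber [JK11] studied **NCIt**-learners that are given additional information, such as the largest datum. Jha and Seshia [JS17] compared arbitrary, least, constant-bounded and data-bounded counterexamples for program synthesis with finite memory.

In this paper we ask how much is lost when one bounded teacher is replaced by another. Let $\mathbf{BNCIt}_f$ be the criterion in which counterexamples are at most $f(m)$, where $m$ is the largest datum and $f$ is recursive, nondecreasing and unbounded. (As we recall, bounds of this form were already considered for full-memory learners in [JK08].) A full-memory learner loses nothing when $f$ is raised, since it can follow each rejected conjecture by its part up to $f(m)$. An iterative learner does not know $m$.

We measure the loss by teams of learners [Smi82, PS88] and determine it for every pair of bounds and every team size (Theorem 6). In particular, passing to an essentially larger bound $h$ loses nothing exactly when $h(m)>m$ for almost all $m$. The bound of [JK07] misses this condition by one. Replacing $m-2,\ m-3,\ m-4,\ldots$ by $m$ forces the success ratio down to exactly $2/3,\ 3/5,\ 4/7,\ldots$. Unlike Theorem 15 of [JK07], these losses occur on indexed families, and no computing power removes them.

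Our simulations use several devices from [JK07]: probing the teacher for its current bound (Theorem 15), keeping a backlog (Theorem 14), and canonical texts together with conjectures designed to be rejected when a test fails (Section 6).

Section 2 contains definitions and two tools. Section 3 states the main result and its consequences. Section 4 proves the lower bound, and Section 5 the matching simulation. Section 6 treats errors in the final conjecture.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, intervals are intervals of $N$, and $\max\emptyset=0$. $W_p$ is the r.e. set with grammar $p$ in a fixed acceptable numbering. We write $A=^eB$ if the sets differ in at most $e$ elements, and $A=^*B$ if they differ finitely. An *indexed family* is a uniformly recursive class of languages. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ containing every element of $L$.

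### 2.2 Learning with Bounded Counterexamples

**Definition 1** A *bound* is a recursive, nondecreasing, unbounded function $f:N\to N$. Let $V_f(m)=[0,f(m)]-\{m\}$. We write $f\preceq h$ if $V_f(m)\subseteq V_h(m)$ for almost all $m$, and $f\approx h$ if $f\preceq h\preceq f$. A bound $h$ is *strict* if $h(m)>m$ for almost all $m$.

We omit $m$ from $V_f(m)$ because a datum is never a counterexample.

**Definition 2** An *iterative learner* consists of an initial conjecture $p_0$ and a partial recursive function $\mathbf M$. Let $T$ be a text for $L$, and let $m_n$ be the largest number among $T(0),\ldots,T(n-1)$.

(a) The *$f$-view* at step $n$ is $[0,f(m_n)]-L$. A *legal answer* $y_n$ is an element of $W_{p_n}$ in this view, or $\#$ if there is none. Accordingly, $p_n$ is *rejected* or *accepted*. The next conjecture is $p_{n+1}=\mathbf M(p_n,T(n),y_n)$.

(b) The run *succeeds* if all $p_n$ are defined and converge to a grammar for $L$. A class is in $\mathbf{BNCIt}_f$ if some iterative learner succeeds on all texts for its members, for all legal answers. Requiring only $W_p=^eL$ of the limit $p$ gives $\mathbf{BNCIt}^e_f$, for $e\in N\cup\{*\}$.

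(c) A class is in $\mathbf{Team}^r_k\mathbf{BNCIt}_f$ if there are $k$ iterative learners, each receiving answers to its own conjectures, at least $r$ of which succeed on each text for a member of the class, for all legal answers. Which learners succeed may depend on the text and the answers.

For $f(m)=m$, part (b) is **BNCIt** of [JK07], including the timing of the answers.

Views grow during a run. For finite $L\ne\emptyset$ they stabilize at the *final $f$-view* $V_f(\max L)-L$. Every finite history of data from $L$ and legal answers extends to a run on a text for $L$. Hence a learner for $L$ is defined on all such histories.

By padding, a conjecture can carry any finite information, provided this information also converges. We therefore describe learners as programs that conjecture sets and read one datum per conjecture. The set of data a learner has *stored* is denoted by $S$.

### 2.3 Two Tools

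**Lemma 3** *A learner with bound $h$ that stores all incoming data can compute, in finitely many steps, a finite set $B$ that contains the view at some step $n_0$ of this computation and is contained in the view at its end.*

PROOF. Conjecture $[t,\infty)$ for increasing values of $t$, always with $t>h(\max S)$, until a conjecture is accepted. If the $m_n$ are bounded, this happens because $t$ grows. Otherwise a new maximum is eventually stored, and the next conjecture is accepted. Let $n_0$ be the accepting step. Now conjecture $\{y\}$ for each $y<t$, and let $B$ consist of the rejected $y$. ∎

If $L\neq\emptyset$ is finite and this procedure is restarted whenever $S$ changes, its last execution returns the final view.

**Lemma 4** *If $f\approx h$, then $\mathbf{BNCIt}_f=\mathbf{BNCIt}_h$.*

PROOF. Let $V_f(m)=V_h(m)$ for all $m\ge m^*$, where $m^*\ge1$, and let $\mathbf M$ learn the target $L$ with bound $f$. The new learner stores its data and conjectures $S$ until $\max S\ge m^*$. If this never happens, it succeeds.

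Otherwise the $f$-view and the $h$-view agree from then on. The learner puts $S$ and all later items in a queue and simulates $\mathbf M$. Let $p$ be the current conjecture of $\mathbf M$, and $\mu$ the largest datum given to it. Two moves alternate.

1. Conjecture $W_p\cap[0,f(\mu)]$. Remove the first item of the queue and give it to $\mathbf M$ with the answer received, which is legal for $\mathbf M$.
2. Conjecture $W_p$. If it is accepted and $\mathbf M(p,x,\#)=p$ for all queued $x$, including the item just read, discard the queue and continue as $\mathbf M$ from $p$.

Acceptance in move 2 makes $\#$ a legal answer to $p$ throughout the queue. So the tested values are defined, and after discarding the queue the learner continues a legal run of $\mathbf M$ on a text for $L$. If the queue were never discarded, move 1 would produce such a run. Once that run had converged, move 2 would discard the queue, a contradiction. ∎

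## 3 Relationship Among Different Bounds

The loss in passing from $f$ to $h$ is governed by two kinds of finite configurations. Intuitively, a ladder lists possible maxima of a finite language that $f$ can tell apart and $h$ cannot. A fan lists possible values of a single datum forgotten just before a counterexample arrived.

**Definition 5** Let $f,h$ be bounds.

(a) A *ladder* of size $d\ge1$ with base $a$ is a sequence $a=b_1<\cdots<b_d$ such that

- $b_j>h(a)$ and $h(b_j)\le b_j$ for $j\ge2$;
- the sets $V_h(a)\cap V_f(b_j)$, $1\le j\le d$, are distinct.

(b) A *fan* of size $d\ge2$ with base $a$ consists of $a$ and numbers $x_2<\cdots<x_d$ different from $a$ such that

- $U=V_h(a)\cup\bigcup_jV_h(x_j)$ contains no $x_j$ and is contained in $[0,\max(a,h(a))]$;
- the sets $V_h(a)\cap V_f(\max(a,x_j))$, $2\le j\le d$, are distinct.

(c) Let $c(f,h)=1$ if $f\approx h$, and $c(f,h)=\infty$ if $f\not\preceq h$. Otherwise let $c(f,h)$ be the supremum of the $d$ for which ladders or fans of size $d$ have arbitrarily large bases.

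No member of a ladder or fan lies in $V_h(a)$, so in both cases the distinct sets increase with $j$. Deleting the last $b_j$ or $x_j$ gives a smaller configuration.

**Theorem 6** *Let $f,h$ be bounds, $c=c(f,h)$ and $1\le r\le k$. With $\lfloor r/\infty\rfloor=0$,*
$$\mathbf{BNCIt}_f\subseteq\mathbf{Team}^r_k\mathbf{BNCIt}_h\iff k\ge2r-\lfloor r/c\rfloor .$$
*If the inequality fails, some indexed family in $\mathbf{BNCIt}_f$ defeats every such team, even if its members are non-recursive and receive least counterexamples.*

The proof occupies Sections 4 and 5. When $f\preceq h$ we assume there that $f\le h$ everywhere. This is harmless, since $\min(f,h)\approx f$, and replacing $f$ by $\min(f,h)$ changes neither $c$ nor, by Lemma 4, the criterion. We first draw two consequences.

**Corollary 7** *For bounds $f,h$, we have $\mathbf{BNCIt}_f\subseteq\mathbf{BNCIt}_h$ iff either $f\approx h$, or $f\preceq h$ and $h$ is strict.*

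PROOF. By Theorem 6, the inclusion holds iff $c(f,h)=1$. It remains to consider $f\preceq h$ with $f\not\approx h$.

Suppose $h$ is strict and $a$ is large. Clearly no ladder of size 2 has base $a$. In a fan we would have $x_2>h(a)>a$ and $x_2+1\in U$, which is impossible.

Suppose $h$ is not strict. For infinitely many $a$ there is $y\in V_h(a)-V_f(a)$. Any $b>\max(a,h(a))$ with $f(b)\ge y$ and $h(b)\le b$ gives a ladder $a<b$. ∎

**Corollary 8** *Let $f_v(m)=\max(m-v,0)$.*

*(a) For $1\le u<v$, the value $c(f_v,f_u)$ is $v-u+2$ if $v\le2u-2$, and $v-u+1$ otherwise.*

*(b) For $v\ge1$, $\mathbf{BNCIt}_{f_v}\subseteq\mathbf{Team}^r_k\mathbf{BNCIt}$ iff $k\ge2r-\lfloor r/v\rfloor$. The largest attainable ratio $r/k$ is $v/(2v-1)$.*

PROOF. (a) For large $a$ and $b\ge a$, the set $V_{f_u}(a)\cap V_{f_v}(b)=[0,\min(a-u,b-v)]$ takes $v-u+1$ values. All are attained on the ladder $a,\ldots,a+v-u$. A larger configuration must be a fan of size $v-u+2$ attaining all these values. Then $x_2\le a-1$ and $x_d\ge a+v-u$, and $x_2\notin U$ forces $v\le2u-2$. Under this condition, $a-1,a+1,\ldots,a+v-u$ do form a fan with base $a$.

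(b) The identity is equivalent to $f_1$ and has the same ladders and fans at large bases. So the parameter is $v$. The ratio $v/(2v-1)$ is attained at $r=v$. ∎

## 4 Lower Bounds

In this section, learners with bound $h$ may be non-recursive and receive least counterexamples.

Each class below consists of an infinite set $A$ and some finite languages. Starting from $t_0=0$, stage $i$ finds by effective search a number $t_{i+1}$, a nonempty *block* $A\cap(t_i,t_{i+1}]$, and finitely many finite languages. The set $A$ is the union of the blocks. Thus each class is an indexed family.

Let $T$ list $A$ in increasing order, and let $\alpha_i$ be its prefix listing $A\cap[0,t_i]$. Call a learner $\mathbf M$ with bound $h$ *settled* if it converges on $T$ to some $p$ with $W_p=^*A$. Its answers are eventually equal to $\bar y$, where $\bar y=\min(W_p-A)$, or $\bar y=\#$ if $W_p\subseteq A$. Hence
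$$\mathbf M(p,x,\bar y)=p\quad\text{for almost all }x\in A.\tag{1}$$

**Lemma 9** *If $f\not\preceq h$, there are an indexed family $\{A\}\cup\{L_i\mid i\in N\}\in\mathbf{BNCIt}_f$, with all $L_i$ finite, and texts $T_i$ for $L_i$, such that every settled learner converges on almost all $T_i$ to a grammar for an infinite set.*

PROOF. At stage $i$ find $m,y>t_i$ with $y\in V_f(m)-V_h(m)$. Such pairs exist, since one can take $y=\max V_f(m)$ whenever $V_f(m)\not\subseteq V_h(m)$. The block is $\{m,y\}$. Put $t_{i+1}=\max(m,f(m))$ and $L_i=(A\cap[0,t_i])\cup\{m\}$.

With bound $f$, conjecture $A$ until it is rejected. On $L_i$ this happens, and the counterexample is $y$, which determines $i$.

Let $T_i=\alpha_i\,m\,m\cdots$. Since $A$ and $L_i$ agree on $[0,h(m)]$, the answers with bound $h$ are those for the target $A$. For large $i$, a settled learner reaches $p$ within $\alpha_i$ and keeps it by (1). ∎

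**Lemma 10** *Let $f\le h$, $f\not\approx h$, and let $d$ be an integer with $2\le d\le c(f,h)$. There are an indexed family $\{A\}\cup\{L_{i,j}\mid i\in N,\ 1\le j\le d\}\in\mathbf{BNCIt}_f$ and texts $T_{i,j}$ for $L_{i,j}$ such that:*

*(a) $L_{i,1},\ldots,L_{i,d}$ are distinct;*

*(b) for every settled learner and almost all $i$, the runs on $T_{i,1},\ldots,T_{i,d}$ either all have the same limit or all fail to converge.*

*If ladders of size $d$ have arbitrarily large bases, we can also ensure that $L_{i,d}-L_{i,1}$ has more than $i$ elements.*

PROOF. We consider two cases.

*Case 1: Ladders of size $d$ have arbitrarily large bases.*

At stage $i$ put $z=t_i+1$. Find a ladder $a=b_1<\cdots<b_d$ with $a>z$, $f(a)\ge z$ and $b_d>\max(a,h(a))+i$. The last condition can be met because $b_d$ may be replaced by any larger $b$ with $h(b)\le b$, and there are infinitely many such $b$. The block is $\{a\}\cup(h(a),b_d]$. Put $t_{i+1}=b_d$ and
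$$L_{i,j}=(A\cap[0,b_j])\cup\{z\}.$$
Then $\max L_{i,j}=b_j$, and $L_{i,d}-L_{i,1}$ has more than $i$ elements. These languages agree on $[0,h(a)]$, and $(h(a),h(b_j)]\subseteq L_{i,j}$. So they have the same final $h$-view.

For $j\ge2$ there is $w_j\in V_h(a)$ with $f(b_{j-1})<w_j\le f(b_j)$. As $w_j>z$, it belongs to none of these languages. So their final $f$-views are distinct. With bound $f$, conjecture $A$ and ignore all answers until a datum outside $A$ arrives. This datum is $z$, which determines $i$. Then find $j$ from the final view, using Lemma 3.

Let $T_{i,j}$ list $A\cap[0,b_j]$ in increasing order and then repeat $z$. On $[0,h(b_j)]$, the sets $A$ and $L_{i,j}$ differ only at $z$. Fix a settled learner. For large $i$, the number $z$ lies outside $W_p$ and above all values $h(m_n)$ occurring before convergence on $T$. So the run on $T_{i,j}$ copies the run on $T$ until the first $z$, where the conjecture is $p$. From then on neither the data nor the view depend on $j$. This proves (b).

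*Case 2: Fans of size $d$ have arbitrarily large bases.*

At stage $i$, using $h\not\preceq f$, find $x_1,y>\max(t_i,h(t_i))$ with $y\in V_h(x_1)-V_f(x_1)$. Then find a fan $a,x_2,\ldots,x_d$ all of whose members $u$ satisfy $\min(u,f(u))>\max(x_1,y)$. Any large enough base will do, since $x_j>h(a)$ for $j\geq2$. The block is $\{y,x_1,\ldots,x_d\}$, and $t_{i+1}=\max(u,h(u))$ for the largest member $u$ of the fan. With $U$ as in Definition 5, put
$$L_{i,1}=(A\cap[0,t_i])\cup\{x_1,a\}\cup(U-[0,h(a)]),\qquad L_{i,j}=L_{i,1}\cup\{x_j\}.$$
These languages are distinct, and
$$\max L_{i,j}=\max(a,x_j),\qquad \min(A-L_{i,j})=y,\qquad A\cap L_{i,j}=(A\cap[0,t_i])\cup\{x_1,x_j\}.$$
They agree on $[0,h(a)]$ and contain the rest of $U$, so they have the same final $h$-view. For $j\ge2$ their final $f$-views are distinct. Indeed, the sets in Definition 5(b) differ by elements of $V_h(a)$ above $f(a)$, and none of the languages contains such an element.

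With bound $f$, conjecture $A$ until it is rejected or a datum outside $A$ arrives. The counterexample or datum lies in $(t_i,t_{i+1}]$ and so determines $i$. We have $f(x_1)<y$, and $y\le f(x_j)$ for $j\ge2$. Therefore $A$ is rejected at this step iff one of $x_2,\ldots,x_d$ was presented earlier. If it is rejected, then $j\ge2$, and the final view determines $j$. If it is accepted, conjecture $L_{i,1}$, and switch to $L_{i,j}$ if some $x_j$ with $j\ge2$ arrives.

Let $T_{i,j}$ consist of $\alpha_i$, then $x_j$, then $a$, then a fixed text for $L_{i,1}$. Fix a settled learner and let $i$ be large. As $A$ and $L_{i,j}$ agree on $[0,h(t_i)]$, the learner reads $x_j$ with conjecture $p$ and answer $\bar y$. By (1) it keeps $p$. The answer accompanying $a$ is $\bar y$ if $\bar y\ne\#$. Otherwise it is $y$, because $y\in W_p\subseteq A$ and $y\le h(x_1)\le h(x_j)$. After this step the view is the common final view. Again (b) follows. ∎

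PROOF (of Theorem 6, lower bound). For $c=1$ there is nothing to prove. If $f\not\preceq h$, take the class of Lemma 9. Otherwise take the class of Lemma 10, with $d=c$ if $c$ is finite and $d=r+1$ if not. Suppose a team learns this class. Fix $r$ members that succeed on $T$, and an $i$ large enough for all of them.

In the first case none of these members succeeds on $T_i$, so $k-r\ge r$. In the second case each succeeds on at most one of $T_{i,1},\ldots,T_{i,d}$. On some $T_{i,j}$, therefore, at most $\lfloor r/d\rfloor=\lfloor r/c\rfloor$ of them succeed. Hence $(k-r)+\lfloor r/c\rfloor\ge r$. ∎

## 5 A Matching Simulation

By Lemma 4 we may assume $f\not\approx h$. Let $\mathbf M$ learn $\mathcal L$ with bound $f$, let $L\in\mathcal L$ be the target, and let $c=c(f,h)$. We first construct a learner with bound $h$ that handles the infinite languages. On a finite language it may wait forever for more data. We then show that, if $c$ is finite, one of at most $c$ guesses is correct in that event.

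### 5.1 The Common Procedure

The *canonical text* for $L$ has, for $x=0,1,\ldots$, the two items $x,\#$ if $x\in L$, and $\#,\#$ otherwise. Let $p(s)$ be the conjecture of $\mathbf M$ after the items for $0,\ldots,s$, given least counterexamples with bound $f$. Since this run succeeds, there is $s_0(L)$ such that for all $s\ge s_0(L)$,
$$W_{p(s)}=L,\quad\text{and}\quad\mathbf M(p(s),x,\#)=p(s)\text{ for }x=\#\text{ and all }x\in L\text{ with }x>s.\tag{2}$$

Fix $a_0\ge1$ with $f(0)\le h(a_0)$. If $c$ is finite, choose it so that no ladder or fan of size above $c$ has base at least $a_0$. For $m\ge a_0$, let $\rho(m)$ be the largest $s\le\min(m,h(m))$ with $f(s)\le h(m)$. Then $\rho$ is recursive, nondecreasing and unbounded. If $s\le\rho(\max S)$, the new learner can compute $p(s)$ by conjecturing sets $\{x\}$ with $x\le s$ and sets $W_q\cap\{y\}$ with $y\le f(s)$.

Let $B$ be a finite subset of the current view. Say that $s$ *passes the test for $B$* if $W_{p(s)}\cap B=\emptyset$ and there is no $x\in\{\#\}\cup(s,\infty)$ for which $\mathbf M(p(s),x,\#)$ is defined and differs from $p(s)$. Failure is an r.e. condition. So if $B\ne\emptyset$, one conjecture decides the test: the set that is $\{\min B\}$ in case of failure and empty otherwise.

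If $B=\emptyset$, we instead let $s$ pass iff $N\in\mathcal L$ and $s\ge s_0(N)$. This finite information is built into the learner. We use this version only after the conjecture $N$ has been accepted in item 2 below. Then $p(s)$ is the same for $L$ and for $N$, so by (2) passing implies the original condition.

The procedure stores every datum except at the quiet steps of item 5. While it *waits*, it ignores the answers. Its conjectures at those steps are specified later.

0. Conjecture $S$ until $\max S\ge a_0$.
1. Start a *round*. Compute $B$ by Lemma 3.
2. Let $m=\max S$, and conjecture $N-B$ for one step. If it is rejected, go to 4.
3. Let $s=\rho(m)$ and $p=p(s)$. If $s$ passes the test for $B$, go to 5. Otherwise wait until $\max S>m$, and go to 2.
4. Wait until $\rho(\max S)\ge m$. Let $s=\rho(\max S)$ and $p=p(s)$.
5. *Rest*, conjecturing $p$. A step with datum $x$ is *quiet* if $p$ is accepted and $\mathbf M(p,x',\#)=p$ for $x'=\#$ and all $x'>s$ in $S\cup\{x\}$. At the first step that is not quiet, store the datum and go to 1.

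In item 5, $\mathbf M$ is evaluated only when $p$ is accepted. Since $f(s)\le h(\max S)$, the canonical history up to $s$ followed by $(x',\#)$ is then legal. So these values are defined.

**Lemma 11** *(a) After a quiet step, $\mathbf M(p,x,\#)=p$ for $x=\#$ and for every $x>s$ presented so far.*

*(b) The procedure eventually stays in item 0, rests forever, or waits forever. In the first and third cases $L$ is finite.*

*(c) If it rests forever, and $L$ is infinite or $f\le h$, then $W_p=L$.*

PROOF. Suppose item 2 is rejected at step $n$. The counterexample lies outside $B$, and hence outside the view at the step $n_0$ of Lemma 3. So $m_n>m_{n_0}$. All data since step $n_0$ were stored, and thus $m=m_n$ is the true maximum.

(a) For a rest entered from item 3, this follows from the test, since the values are defined. For a rest entered from item 4, all data presented before item 2 are at most $m\le s$. All later data have been checked in item 5.

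(b) By (2), a rest with $s\ge s_0(L)$ never ends. Among the rounds that reach item 4, the value $m$ strictly increases, so only finitely many of them have $s<s_0(L)$. A rest entered from item 3 can end only by rejection. The counterexample then belongs to $B$ in every later round, so the same $s$ never passes again. Hence there are finitely many rounds.

Suppose item 2 is executed infinitely often in the last round. Then $m\to\infty$ and $N-B$ is always accepted, so $L=N-B$. By (2), all large $s$ pass the test, a contradiction. This leaves the three stated cases. In the first and third, $S$ is bounded and all but finitely many steps store their datum, so $L$ is finite.

(c) The conjecture $p$ is accepted forever. Under either assumption, $W_p$ therefore meets no $f$-view of $L$. By (a), the canonical run of $\mathbf M$ never leaves $p=p(s)$. So $W_p=L$. ∎

### 5.2 Guessing a Finite Language

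The procedure uses only whether its own conjectures are accepted. Its course is therefore determined by the text, whatever is conjectured while it waits.

**Lemma 12** *Let $f\le h$ and let $c$ be finite. There are $c$ ways of choosing the waiting conjectures such that, whenever the procedure waits forever, at least one of the resulting learners succeeds.*

PROOF. While waiting, learner $j\in\{1,\ldots,c\}$ runs a private computation, one step per datum, and restarts it whenever $S$ changes. This computation may make conjectures and use the answers. If it returns a grammar, the learner keeps conjecturing that grammar. We consider the last execution, in which $S$ is fixed and all of the finite set $L$ has been presented. Let $\ell=\max L$.

If there never was a quiet step, then $L=S$, and the computation returns a grammar for $S$. Otherwise let $p,s$ belong to the last rest that had a quiet step, and let that rest end at step $n$. The learners remember $p$ and whether it was accepted at step $n$. Every element of $L-S$ was presented before step $n$. By Lemma 11(a), $\mathbf M(p,x,\#)=p$ for all $x$ in the unknown set
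$$X=\{x\in L-S\mid x>s\}.$$

The computation finds the final $h$-view $B$ by Lemma 3. Let
$$\Lambda=\{b\ge\max S\mid b\notin B\text{ and }(b,h(b)]\subseteq B\subseteq[0,h(b)]\}.$$
This set is decidable and contains $\ell$. Put
$$a=\min\Lambda,\qquad K=S\cup([0,h(a)]-B),\qquad B_b=B\cap V_f(b).$$
Then $a\ge a_0$, $K\subseteq L\cap[0,a]$ and $B\subseteq V_h(a)$. The final $f$-view is $B_\ell$.

Every $b\in\Lambda-\{a\}$ satisfies $b>h(a)$, because $b\notin B\supseteq(a,h(a)]$. It also satisfies $h(b)\le b$, because $(b,h(b)]\subseteq[0,h(a)]$. So representatives of the distinct sets $B_b$, $b\in\Lambda$, with $a$ among them, form a ladder. There are therefore at most $c$ such sets.

A *guess* is a pair $(V,\varepsilon)$ with $V\subseteq B$ and $\varepsilon\in\{0,1\}$. To evaluate it, start $\mathbf M$ at $p$ and give it $K$ in decreasing order, followed by $\#,\#,\ldots$. Answer each conjecture $q$ by $\min(W_q\cap V)$, or by $\#$ if that set is empty. The exception is that for $\varepsilon=0$ the first answer is $\#$. These answers are found by conjecturing $W_q\cap\{y\}$ for $y\in V$. Once $K$ is exhausted, return the first conjecture that a further step leaves unchanged.

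Call a guess *valid* if this simulation is the final part of a legal run, with bound $f$, on a text for $L$. A valid guess returns a grammar for $L$. In each case below we enumerate at most $c$ guesses, one of which is valid. Learner $j$ evaluates the $j$-th distinct guess, if it appears.

The initial part of the legal run will always be the canonical history up to $s$, followed by elements of $X$ in increasing order with answers $\#$. It will include all of $X-K$. Once $\max K$ has also been read, the maximum is $\ell$, so the later answers are legal if $V=B_\ell$. It remains to check the initial part and the first answer.

*Case 1: $p$ was accepted at step $n$.*

Both $s$ and the elements of $X$ are at most $m_n$. Since $f\le h$, the answer $\#$ is legal throughout $X$ and for one further datum. So $(B_\ell,0)$ is valid. Enumerate the guesses $(B_b,0)$, $b\in\Lambda$.

*Case 2: $p$ was rejected at step $n$.*

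Compute $y=\min(W_p\cap B)$, which is $\min(W_p-L)$. Step $n-1$ was quiet. Hence $x^*=T(n-1)$ satisfies
$$s\le m_{n-1}<x^*,\qquad h(m_{n-1})<y\le h(x^*),$$
and all elements of $L-S$ other than $x^*$ are at most $m_{n-1}$. So $\#$ is legal throughout $X-\{x^*\}$ and for one further datum. If this datum is $x^*$, then the next least answer is $y$ when $y\le f(x^*)$, and $\#$ otherwise.

*Case 2.1: $a\notin K$.* Then $\max S<a\le\ell$, so $\ell=x^*$, and $(B_\ell,1)$ is valid. Enumerate the guesses $(B_b,1)$, $b\in\Lambda$.

*Case 2.2: $a\in K$.* Put
$$Z=K\cup B\cup\{w\mid h(w)<y\},\qquad C=\{x\notin Z\mid V_h(x)\subseteq Z\}.$$
Enumerate $(B_a,0)$ and the guesses $(B_{\max(a,x)},1)$, $x\in C$.

Since $y\le h(a)$, we have $\{a\}\cup[0,h(a)]\subseteq Z\subseteq[0,\max(a,h(a))]$. Thus $a$, together with any nonempty selection of elements of $C$ giving distinct guesses, is a fan. So at most $c$ guesses are enumerated.

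If $x^*\in K$, then $\ell=a$. Using $X-\{x^*\}$ in the initial part shows that $(B_a,0)$ is valid.

Now suppose $x^*\notin K$. Then $x^*\notin Z$. Each $w\in V_h(x^*)$ lies in $B$, or lies in $S$, or is an element of $L-S$ with $h(w)\le h(m_{n-1})<y$. Hence $x^*\in C$. Also $\ell=\max(a,x^*)$. Use all of $X$ in the initial part. If $x^*>a$ or $y\le f(x^*)$, the enumerated guess $(B_\ell,1)$ has a legal first answer and is valid. Otherwise $\ell=a$ and the legal first answer is $\#$, so $(B_a,0)$ is valid. ∎

PROOF (of Theorem 6, upper bound). It suffices to treat $k=2r-\lfloor r/c\rfloor$. If $f\approx h$, use $r$ copies of the learner from Lemma 4.

Otherwise let $r-\lfloor r/c\rfloor$ members store all data and conjecture $S$. They learn every finite language. The other $r$ members run the common procedure, and by Lemma 11 they all succeed on the infinite languages in $\mathcal L$. This settles the case $c=\infty$.

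If $c$ is finite, then $f\le h$. Among the latter $r$ members, use each learner of Lemma 12 at least $\lfloor r/c\rfloor$ times. If the procedure stays in item 0 or rests forever, all $r$ succeed. If it waits forever, $L$ is finite. Then at least $\lfloor r/c\rfloor$ of them succeed, as do the first $r-\lfloor r/c\rfloor$ members. ∎

## 6 Errors in the Final Conjecture

The separation in Theorem 15 of [JK07] survives any finite number of errors. Between two bounds, it matters whether this number is fixed in advance.

**Theorem 13** *Let $f,h$ be bounds.*

*(a) $\mathbf{BNCIt}_f\subseteq\mathbf{BNCIt}^*_h$ iff $f\preceq h$.*

*(b) For $e\in N$, $\mathbf{BNCIt}_f\subseteq\mathbf{BNCIt}^e_h$ iff $\mathbf{BNCIt}_f\subseteq\mathbf{BNCIt}_h$.*

PROOF. If $f\not\preceq h$, Lemma 9 refutes all these inclusions. If $f\approx h$, Lemma 4 proves them. So let $f\le h$ and $f\not\approx h$.

For (a), run the common procedure and conjecture $\emptyset$ while waiting. By Lemma 11, the limit is a grammar for a finite variant of $L$.

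For (b), suppose the error-free inclusion fails. By the proof of Corollary 7, ladders of size 2 have arbitrarily large bases. Apply Lemma 10 with $d=2$. A learner for that class with at most $e$ errors is settled. For large $i\ge2e$ it has the same limit on texts for two languages that differ in more than $2e$ elements, which is impossible. ∎

## 7 Conclusion

For recursive, nondecreasing, unbounded bounds, a single parameter determines which teams can replace one bounded teacher by another. A larger bound can hide information about forgotten data, and ladders and fans measure exactly how much. When the bound almost always exceeds the largest datum, nothing is lost.

The parameter reflects the timing in [JK07], where a conjecture is tested before the next datum raises the bound; the fans use this delay. Our upper bound also allows the successful members of a team to depend on the text. If they must depend only on the language, the lower bound still holds, and we leave open whether it remains tight.
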